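# Identifying the Deviator with Black-Box Access

Claude

*Autonomous unpublished manuscript*

## Abstract

When a system of interacting agents fails, an auditor would like to name an agent that departed from its prescribed policy. The auditor has a single transcript, honest agents are randomised, and the culprit may try to frame them. Alon, Gunby, He, Shmaya and Solan proved by a minimax argument that a reliable blame rule exists whenever honest failure is rare. They left open how to construct one, even for a random walk in the plane. We give an explicit rule for every system, with closed forms for their random walks, and we determine the cost of assigning blame. When the system can be restarted from a prefix of the transcript, $\Theta(T^2/\delta^{k+1})$ rollouts are necessary and sufficient to reach error $\delta$ in a run of $T$ steps with a fixed number $k$ of corrupted agents. The algorithm sees only whether each rollout fails, and it tolerates adaptive corruptions. When the agents have private memory, we show that efficient auditors fall short of the statistical guarantee by a constant in some system if and only if key agreement is possible.

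## 1 Introduction

Learning systems are often assembled from components that are not equally trusted, and after a failure one needs to know which component to remove. This question arises for teams of language model agents [2, 3], in multi-agent reinforcement learning [4], and in tracing poisoned training data [5]. Checking actions one at a time does not answer it. Every action of the culprit may be one that its honest policy could have taken, and the action that finally triggers the failure may belong to someone else.

Earlier work falls into two groups. The first defines how much each component contributed to an outcome. Triantafyllou et al. [4] study such definitions axiomatically, and Du and Chen [6] give guarantees against blame shifting relative to a declared standard of conduct. Budhathoki et al. [7] measure the contribution of a variable by its effect on the log-probability of a rare event. Orchard et al. [8, Appendix A] show that these contributions can be computed from observational conditionals when they are taken in a causal order. They also show that a set of uncorrupted variables, in a given context, contributes $\alpha$ or more with probability at most $e^{-\alpha}$.

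The second treats blame as a statistical decision against an adversary. Alon et al. [1] consider $n$ players whose prescribed strategies fail with probability less than $\varepsilon$. They prove that there is a blame function under which no single deviator can both cause a failure and have another player blamed, except with probability $2\sqrt{(n-1)\varepsilon}$. Their proof applies the minimax theorem to a game whose strategies are tables indexed by all transcripts, so it gives neither a formula nor an efficient algorithm. In their Section 5 they ask for explicit blame functions. They single out random walks that avoid the origin: on recurrent graphs, on the line for $T$ steps, and in the plane for $T$ steps, where their theorem promises error $O(1/\sqrt{\log T})$.

### 1.1 Our contributions

We solve the construction problem of [1] in a form that applies when the agents are black boxes. Section 2 gives the model and defines a score for each agent. In Section 3 we turn the scores into a blame rule, first for two agents and then for many, and show that the rule is stable under estimation error. This leads to the algorithm ROLLOUT BLAME, which uses $O(T^2(8/\delta)^{k+1})$ rollouts, whatever the number of agents, states or actions (Theorem 2). We then prove that for each fixed $k$ this is optimal up to a constant factor, even among auditors that know the policies and may test any transcript for failure (Theorem 3).

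Section 3 ends with systems that cannot be restarted because the agents have private memory. There, a constant gap between efficient auditors and the statistical guarantee is equivalent to key agreement (Theorem 4). Section 4 answers the random walk questions of [1] and applies the algorithm to data poisoning.

## 2 Preliminaries

A *system* has $n$ agents and runs for $T$ steps. At step $t$, agent $j(t)$ takes an action $x_t$ from a finite set, and $h_t=(x_1,\dots,x_t)$ is the history. An honest agent draws $x_t$ from a policy $\pi(\cdot\mid h_{t-1})$, which is defined at every history. A set $F$ of transcripts $h_T$ counts as *failure*, and we assume that honest play fails with probability at most $\varepsilon$. Simultaneous moves are covered by listing the moves of a round in order and letting honest policies ignore the current round. A random environment is one more honest agent.

An *adversary with budget $k\ge1$* knows the system and may corrupt up to $k$ agents during the run, after which it chooses their actions. It may even look at an honest agent's draw, corrupt that agent, and replace the draw. It does not see future draws. We write $C$ for the final set of corrupted agents, and call the adversary *static* if $C$ is fixed in advance. The setting of [1] is static with $k=1$.

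An *auditor* receives a failing transcript and names an agent. As in [1], its *error* is
$$P\big(h_T\in F\text{ and the named agent is not in }C\big).$$
A *rollout* from a history $h$ completes $h$ with the honest policies and reports whether the result is in $F$. Logarithms are natural.

### 2.1 Blame score

The *risk* $M(h)$ is the probability that a rollout from $h$ fails. It will be convenient to allow upper bounds on the risk as well.

**Definition 1 (Certificate).** A certificate is a function $V\ge0$ on histories such that

1. $\sum_x\pi(x\mid h)V(h,x)\le V(h)$ at every incomplete history $h$, and
2. $V\ge1$ on $F$, and $V>0$ on every prefix of a transcript in $F$.

We write $V_0$ for its value at the empty history.

For every $\eta>0$, the function $M+\eta$ is a certificate with $V_0\le\varepsilon+\eta$. Given a certificate, the *score* of agent $i$ is
$$L_i:=\prod_{t:\,j(t)=i}\frac{V(h_t)}{V(h_{t-1})},\tag{1}$$
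where a ratio with denominator zero is read as $1$. On a failing transcript the ratios telescope, so
$$\prod_{i=1}^nL_i\ge1/V_0.\tag{2}$$
For $V=M$, the logarithm of each ratio is a contribution in the sense of [7, 8], taken in the order of play. The same ratios drive rejection sampling attacks on coin flipping and multi-party learning [9, 10].

**Example 1 (Two rare actions).** Two agents each output one bit, which honestly equals $1$ with probability $p_1$ and $p_2$ respectively. The system fails if both bits are $1$. With $V=M$ the scores on failure are $L_i=1/p_i$, so the agent with the rarer action scores higher. If $p_1=p_2=\sqrt\varepsilon$, either agent can produce the failing transcript with probability $\sqrt\varepsilon$, and every auditor has worst-case error at least $\sqrt\varepsilon/2$ [1].

Proofs that are not given in the text are in Appendix A.

## 3 Identifying the deviator when the agents are black boxes

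We first suppose that a certificate can be evaluated exactly, and then replace it by estimates from rollouts.

### 3.1 Blame between two agents

**Lemma 1 (The larger score is rarely honest).** Let $n=2$, and let the adversary be static with budget $1$. Naming the agent with the larger score has error at most $\sqrt{V_0}$, provided that one agent is corrupted.

*Proof.* The partial product (1) of the honest agent changes only at its own steps, by a factor of conditional mean at most $1$. Its score therefore has mean at most $1$. If it is named, its score is at least $V_0^{-1/2}$ by (2). Markov's inequality gives the claim. ∎

The argument extends the contribution bound of [8] to honest steps that are interleaved with adversarial ones.

### 3.2 Blame among many agents

With many agents we need to control all honest scores together, although the adversary decides during the run which agents remain honest. We use a product of bets, a standard way of merging e-values [11]. Each factor is bounded below, which limits what the adversary gains by removing it.

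**Lemma 2 (Honest scores are jointly small).** Let $\theta=1/(k+1)$. For every adversary with budget $k$,
$$\mathbb E\prod_{i\notin C}(1-\theta+\theta L_i)\le e.$$
For static adversaries the bound is $1$.

The *proportional rule* names agent $i$ with probability proportional to
$$w(L_i):=\big(\sqrt{L_i}-1\big)_+^2,$$
and names agent $1$ if all weights vanish. The rule does not depend on $k$. The next lemma is a deterministic inequality, and it allows the rule to be run on perturbed scores.

**Lemma 3 (The proportional rule is stable).** Let $L_1,\dots,L_n>0$ and $z\in\mathbb R^n$. Let $\hat p$ be the distribution that the proportional rule assigns to the scores $\hat L_i=L_ie^{z_i}$. If $|C|\le k$ and $\theta=1/(k+1)$, then
$$\sum_{i\notin C}\hat p_i\le e^{\sqrt2\|z\|_2}\Big(\prod_{i=1}^nL_i\Big)^{-\theta}\prod_{i\notin C}(1-\theta+\theta L_i).$$

Taking $z=0$ and applying (2) and Lemma 2 gives:

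**Theorem 1 (Every certificate gives a blame rule).** The proportional rule has error at most $eV_0^{1/(k+1)}$ against every adversary with budget $k$, and at most $V_0^{1/(k+1)}$ against static ones.

This is a constructive version of the theorem of [1]. For a static adversary with $k=1$, naming the most likely agent at most doubles the error, so we obtain a deterministic rule with error $2\sqrt{V_0}$. For an infinite run and a Borel set $F$ of probability less than $\varepsilon$, first enlarge $F$ to an open set of probability less than $\varepsilon$, as in [1]. Failure is then decided at a finite time. Take $V=M+\eta$ with $V_0\le\varepsilon$, apply Theorem 1 to the failures decided by time $T$, and let $T\to\infty$.

### 3.3 Blame from rollouts

The risk is usually unavailable, but it can be estimated by rollouts from each prefix, as is done when labelling steps for process reward models [12]. This gives the following algorithm.

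---

**Algorithm 1 (ROLLOUT BLAME).** Names an agent, given a failing transcript.

**Require:** transcript $h_T\in F$, schedule $j(1),\dots,j(T)$, floor $\eta\in(0,1]$.

1. Set $N\gets\lceil50T/\eta\rceil$ and $\hat V_T\gets1+\eta$.
2. For $t=0,\dots,T-1$, run $N$ independent rollouts from $h_t$. Set $\hat V_t$ to $\eta$ plus the fraction that fail.
3. For each agent $i$, set $\hat L_i\gets\prod_{t:\,j(t)=i}\hat V_t/\hat V_{t-1}$.
4. **Return** an agent drawn by the proportional rule from $\hat L_1,\dots,\hat L_n$.

---

The scores involve $T$ estimates. Making each one accurate to a factor $1\pm1/T$ would take on the order of $T^3/\eta$ rollouts in total. Lemma 3 asks for less, because it involves only the Euclidean norm of $z$, in which independent errors add in quadrature.

**Lemma 4 (Estimation costs a factor of two).** Fix a failing transcript. Let $L_i$ be its scores for $V=M+\eta$, and let $z_i=\log(\hat L_i/L_i)$. Over the rollouts of Algorithm 1, $\mathbb E\,e^{\sqrt2\|z\|_2}\le2$.

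**Theorem 2 (Upper bound on the number of rollouts).** For every $k$, ROLLOUT BLAME has error at most $2e(\varepsilon+\eta)^{1/(k+1)}$ against adversaries with budget $k$. The factor $e$ can be dropped for static adversaries. In particular, if $\varepsilon\le(\delta/8)^{k+1}$ with $\delta\le1$, then error $\delta$ is achieved with at most
$$51\,T^2\,(8/\delta)^{k+1}\quad\text{rollouts.}$$

*Proof.* Condition on the transcript and on $C$. If the transcript fails, Lemmas 3 and 4 and (2) bound the probability of naming an honest agent by $2(\varepsilon+\eta)^\theta\prod_{i\notin C}(1-\theta+\theta L_i)$. Now apply Lemma 2. For the last claim take $\eta=(\delta/8)^{k+1}$ and use $2e\sqrt2<8$. ∎

### 3.4 Optimality of the number of rollouts

Algorithm 1 spends the same effort on every prefix. One might hope to do better by bisecting the transcript, by splicing parts of it into new runs, or by inspecting action probabilities. The next theorem rules out such savings in the worst case. It lets the auditor know the policies and adaptively ask whether any transcript of its choice is in $F$. One such query can simulate a rollout from any history.

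**Theorem 3 (Lower bound on the number of rollouts).** Let $k\ge1$, $T\ge6k$, $0<\delta\le1/5$ and $\varepsilon>0$. There is an $m$ for which the following holds. Let $2k$ agents move in cyclic order, with honest actions uniform on $\{1,\dots,m\}$. For every randomised auditor that makes at most
$$\frac{T^2}{160\,k^4\,(20\delta)^{k+1}}$$
membership queries to $F$, there are a set $F$ of honest probability at most $\varepsilon$ and a static adversary with budget $k$ against which the error exceeds $\delta$.

The construction has two phases. In the first, one corrupted agent raises the risk in many small increments. Two candidates for this role produce risk curves that differ by at most one increment, which accounts for the factor $T^2$. In the second, failure requires $k+1$ rare actions. The adversary supplies $k$ of them and relies on an honest agent for the last. The second phase does not reveal which of these agents is honest, and it makes informative queries about the first phase rare, which accounts for the factor $\delta^{-(k+1)}$.

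For fixed $k$, and $T\ge6k$, $\delta\le1/5$ and $0<\varepsilon\le(\delta/8)^{k+1}$, Theorems 2 and 3 show that the optimal number of rollouts is
$$\Theta\big(T^2/\delta^{k+1}\big).$$
The lower bound holds for every $\varepsilon>0$, so making the honest system safer does not make the worst-case audit cheaper. The condition on $\varepsilon$ is also needed, up to the constant in its base. With $\varepsilon=(20\delta)^{k+1}$, error $\delta$ can be out of reach for any number of queries (see the end of Appendix A.4).

### 3.5 Beyond restartable systems: limitations of efficient auditors

Rollouts require that the honest system can be restarted from a prefix. If an agent has private memory, such as a local data set or hidden reasoning, restarting means sampling that memory given the transcript, which may be intractable. We ask whether some other efficient method could take the place of rollouts.

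In this subsection all objects are indexed by a size parameter $\kappa$ that ranges over some infinite set of integers. *Efficient* means computed by circuits of size polynomial in $\kappa$, and *negligible* means $\kappa^{-\omega(1)}$. An *instance* consists of:

- two efficient agents with private memory and independent private coins, a fixed schedule and fixed message lengths;
- an efficient deterministic test for $F$;
- an efficient attack for each agent, which is a strategy that replaces it.

For $a,b\in\{0,1\}$, let $P_{ab}$ be the law of the transcript when agent 1 attacks if $a=1$ and agent 2 attacks if $b=1$. Put $\varepsilon=P_{00}(F)$. The *average error* of an auditor is
$$\tfrac12P_{10}(F,\text{ agent 2 named})+\tfrac12P_{01}(F,\text{ agent 1 named}).$$
The probability of a transcript is a product of one factor for each agent, so $P_{10}P_{01}=P_{00}P_{11}$ pointwise. As in [1], the likelihood ratio test therefore has average error
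$$\tfrac12\sum_F\min(P_{10},P_{01})\le\tfrac12\sum_F\sqrt{P_{00}P_{11}}\le\tfrac12\sqrt\varepsilon.$$
Example 1 shows that this bound is sharp.

A *key agreement protocol* is an efficient two-party protocol with two properties. The parties' output bits agree except with negligible probability, and every efficient eavesdropper has negligible advantage in guessing the first party's bit from the transcript.

**Theorem 4 (Untraceable attacks are equivalent to key agreement).** The following are equivalent, where each statement refers to some infinite set of $\kappa$.

1. A key agreement protocol exists.
2. There is an instance with negligible $\varepsilon$ in which every efficient auditor has average error at least $1/2$, up to a negligible term.
3. There are an instance and a constant $\rho>0$ such that every efficient auditor has average error at least $\sqrt\varepsilon/2+\rho$ for all large $\kappa$.

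The implication from 1 to 2 is Chaum's dining cryptographers protocol [13]. The main work is the implication from 3 to 1, which follows the strategy of the dichotomy theorem of Haitner et al. [14]. An auditor learns to predict $(a,b)$ from the transcript. If its best prediction makes $a$ and $b$ nearly independent, the calculation above goes through. Otherwise the agents hold correlated bits that are hidden from observers, and they can distil a key.

Thus, if key agreement exists, the access assumed in Theorem 2 cannot be replaced by knowledge of the agents' code. The auditor in Theorem 4 may depend on the two attacks, as one trained on simulated attacks would. This strengthens statement 2. It also means that, in the absence of key agreement, the theorem does not provide a single auditor for all attacks.

## 4 Examples

**Random walks of finite length.** Two players take turns choosing the steps of a nearest-neighbour walk $S_t$ on $\mathbb Z^d$, with $S_0=0$. Honest steps are uniform, and one player deviates. The run fails if $S_t\ne0$ for all $1\le t\le T$, where $T\ge2$. Put $\phi_d(0)=0$, and for $x\ne0$ let
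$$\phi_1(x)=\frac{|x|}{\sqrt T},\qquad\phi_2(x)=\frac{\log(126|x|^2-63)}{\log T}.$$
Define
$$U_t=5\phi_d(S_t)+\frac{t-|S_t|^2}{T}.$$
Let $\sigma$ be the first time at which $|S_t|^2\ge T$, or $T$ if there is none.

**Proposition 1 (Closed-form blame for random walks).** Name the player with the larger product of $U_t/U_{t-1}$ over their own steps $2\le t\le\sigma$. The error is at most $\sqrt5\,T^{-1/4}$ for $d=1$, and at most $5/\sqrt{\log T}$ for $d=2$.

These are the two rates for which Alon et al. had only an existence proof.

**Recurrent graphs.** Consider the same game on a locally finite recurrent graph with origin $o$. Let $q_s(x)$ be the probability that the walk from $x$ avoids $o$ during its next $s$ steps. It is given by the recursion
$$q_0=1,\qquad q_s(x)=\frac1{\deg x}\sum_{y\sim x,\ y\ne o}q_{s-1}(y).$$
The function that equals $q_{T-t}(S_t)$ before the first return, and $0$ from then on, is a certificate. Lemma 1 gives a rule $B_T$ with error at most $\sqrt{q_T(o)}$.

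To pass to infinite walks we use the Borel–Cantelli argument of [1]. Let $T_r$ be the least $T$ with $q_T(o)\le4^{-r}$. On a walk that never returns, name player 1 if infinitely many of the rules $B_{T_r}$ do so, and player 2 otherwise. Almost surely only finitely many of these rules err, so the error is zero. If failure means returning only finitely often, apply this rule to the walk after its last visit. The error is still zero, since there are countably many possible histories up to that visit.

**Tracing poisoned data.** Let an arbitrary learner with a fixed seed be trained on $T$ independent examples. Suppose that the trained model has some testable bad property with probability at most $(\delta/8)^{k+1}$. An attacker watches the examples arrive and may replace up to $k$ of them, each at the time of its arrival. Treat each example as an agent, so that a rollout is a retraining on a prefix of the data completed with fresh clean examples. By Theorem 2, after $51T^2(8/\delta)^{k+1}$ retrainings, the probability that the model is bad and a clean example is named is at most $\delta$. No stability or convexity of the learner is needed.

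## 5 Conclusion

We have given an explicit rule for identifying a deviator in any system whose honest failures are rare, which answers the construction questions of [1]. For a fixed number of corrupted agents, its rollout implementation has optimal query complexity up to a constant factor. With private memory, a constant gap between efficient auditors and the statistical guarantee is equivalent to key agreement.

Three questions remain. Our bounds do not determine the base of the exponential in $k$. The lower bound uses a large action set, and we have not treated binary actions. Finally, we do not know which assumption characterises the existence of one efficient auditor for all attacks on a system with private memory.

## References

[1] N. Alon, B. Gunby, X. He, E. Shmaya and E. Solan. Identifying the deviator. *Annals of Applied Probability*, 2024. Section numbers refer to the March 2022 version, arXiv:2203.03744.

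[2] S. Zhang et al. Which agent causes task failures and when? On automated failure attribution of LLM multi-agent systems. *ICML*, 2025.

[3] Y. Xia, A. Gao, Y. Quan, Z. Liu and M. Fang. Who broke the system? Failure localization in LLM-based multi-agent systems. arXiv:2607.07989, 2026.

[4] S. Triantafyllou, A. Singla and G. Radanovic. On blame attribution for accountable multi-agent sequential decision making. *NeurIPS*, 2021.

[5] S. Shan, A. N. Bhagoji, H. Zheng and B. Y. Zhao. Poison forensics: Traceback of data poisoning attacks in neural networks. *USENIX Security*, 2022.

[6] Z. Du and Y. Chen. AUDITA: Certified auditing and causal attribution of adverse outcomes in autonomous multi-agent systems. arXiv:2608.22160, 2026.

[7] K. Budhathoki, L. Minorics, P. Blöbaum and D. Janzing. Causal structure-based root cause analysis of outliers. *ICML*, 2022.

[8] W. R. Orchard, N. Okati, S. H. Garrido Mejia, P. Blöbaum and D. Janzing. Root cause analysis of outliers with missing structural knowledge. *NeurIPS*, 2025. arXiv:2406.05014.

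[9] I. Haitner and E. Omri. Coin flipping with constant bias implies one-way functions. *SIAM Journal on Computing*, 2014.

[10] S. Mahloujifar, M. Mahmoody and A. Mohammed. Universal multi-party poisoning attacks. *ICML*, 2019.

[11] V. Vovk and R. Wang. Merging sequential e-values via martingales. *Electronic Journal of Statistics*, 2024.

[12] P. Wang et al. Math-Shepherd: Verify and reinforce LLMs step-by-step without human annotations. *ACL*, 2024.

[13] D. Chaum. The dining cryptographers problem: Unconditional sender and recipient untraceability. *Journal of Cryptology*, 1988.

[14] I. Haitner, K. Nissim, E. Omri, R. Shaltiel and J. Silbak. Computational two-party correlation: A dichotomy for key-agreement protocols. *FOCS*, 2018.

[15] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 1960.

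[16] T. Holenstein. Key agreement from weak bit agreement. *STOC*, 2005.

[17] L. Trevisan, M. Tulsiani and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.

[18] U. Maurer. Secret key agreement by public discussion from common information. *IEEE Transactions on Information Theory*, 1993.

## A Proofs

### A.1 Proof of Lemma 2

During the run, track
$$\Phi=(1-\theta)^{|C|}\prod_{i\notin C}(1-\theta+\theta L_i),$$
where $C$ is the set corrupted so far and $L_i$ is the partial product (1). Before any corruption or move, $\Phi=1$. There are three kinds of event.

- An honest agent $i$ draws an action, which we provisionally append to the history. Only $L_i$ changes, by a factor of conditional mean at most $1$. Since $\Phi$ is affine and increasing in $L_i$, its conditional mean does not increase.
- An agent is corrupted, and its provisional action may be replaced. Its factor in $\Phi$, which was at least $1-\theta$, becomes $1-\theta$. No other factor changes.
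- A corrupted agent moves. Then $\Phi$ does not change.

Hence $\mathbb E\Phi\le1$ at the end of the run. The claim follows from $(1-\theta)^{-k}=(1+1/k)^k\le e$. For a static adversary, apply the same argument without the factor $(1-\theta)^{|C|}$. ∎

### A.2 Proof of Lemma 3

Let $\psi(x)=(1-\theta+\theta x)x^{-\theta}$. Then $\psi\ge1$ by the AM–GM inequality, $\psi$ is increasing on $[1,\infty)$, and $\psi(cx)\le c^{1-\theta}\psi(x)$ for $c\ge1$. Write
$$L_C=\prod_{i\in C}L_i,\qquad u=\Big(\sum_{i\notin C}w(L_i)\Big)^{1/2},\qquad A=1+u.$$
The right-hand side of the lemma equals $e^{\sqrt2\|z\|_2}L_C^{-\theta}\prod_{i\notin C}\psi(L_i)$.

**Step 1: exact scores.** We show that for any positive scores, the distribution $p$ of the proportional rule satisfies
$$\sum_{i\notin C}p_i\le L_C^{-\theta}\,\psi(A^2).\tag{3}$$
If $L_C\le1$, the right-hand side is at least $1$. Otherwise let $B=L_C^{1/(2k)}$ and $v=B-1>0$. The function $s\mapsto w(e^s)$ is convex and vanishes at $0$. Pad $C$ to size $k$ with scores equal to $1$. Jensen's inequality then gives $\sum_{i\in C}w(L_i)\ge kv^2$. With $D=\theta u^2+(1-\theta)v^2$, we get
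$$\sum_{i\notin C}p_i\le\frac{u^2}{u^2+kv^2}=\frac{\theta u^2}{D}.$$
By AM–GM and then Cauchy–Schwarz,
$$uA^\theta B^{1-\theta}\le u(1+\theta u)+(1-\theta)vu\le\sqrt D\,\sqrt{\frac{(1+\theta u)^2}{\theta}+(1-\theta)u^2}=\sqrt{D(k+A^2)}.$$
Therefore
$$\frac{\theta u^2}{D}\le\frac{\theta(k+A^2)}{A^{2\theta}B^{2(1-\theta)}}=L_C^{-\theta}\psi(A^2),$$
where we used $\theta k=1-\theta$. This proves (3).

**Step 2: splitting over the honest agents.** Let $f(y)=\psi((1+\sqrt y)^2)-1$ for $y\ge0$. With $s=1+\sqrt y$, differentiation gives
$$f'(y)=\theta(1-\theta)\big(s^{-2\theta}+s^{-1-2\theta}\big),$$
which is decreasing. So $f$ is concave with $f(0)=0$, and hence subadditive. Also $f(w(x))\le\psi(x)-1$, with equality for $x\ge1$. It follows that
$$\psi(A^2)=1+f(u^2)\le1+\sum_{i\notin C}(\psi(L_i)-1)\le\prod_{i\notin C}\psi(L_i).\tag{4}$$

**Step 3: perturbed scores.** For $z=0$ the lemma follows from (3) and (4), so let $\zeta=\|z\|_2>0$. Hats denote quantities computed from $\hat L$. We have
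$$\sqrt{\hat L_i}-1=e^{z_i/2}\big(\sqrt{L_i}-1\big)+\big(e^{z_i/2}-1\big).$$
By convexity of the exponential, this gives
$$\Big(\sqrt{\hat L_i}-1\Big)_+\le e^{\zeta/2}\big(\sqrt{L_i}-1\big)_++\frac{|z_i|}{\zeta}\big(e^{\zeta/2}-1\big).$$
The triangle inequality in $\ell_2$ now yields $\hat A\le e^{\zeta/2}A$, so $\psi(\hat A^2)\le e^{(1-\theta)\zeta}\psi(A^2)$. Cauchy–Schwarz gives $\hat L_C\ge e^{-\sqrt k\,\zeta}L_C$. Applying (3) to $\hat L$, we obtain
$$\sum_{i\notin C}\hat p_i\le\exp\Big(\frac{k+\sqrt k}{k+1}\,\zeta\Big)L_C^{-\theta}\psi(A^2).$$
Since $\sqrt k-1\le k/4$, the coefficient of $\zeta$ is at most $5/4<\sqrt2$. Inequality (4) completes the proof. ∎

### A.3 Proof of Lemma 4

Let $K=N\eta\ge50T$. For $0\le t<T$, the variables $\xi_t=\log(\hat V_t/V(h_t))$ are independent.

**One estimate.** Fix $t$ and drop it from the notation, so that $V=M+\eta$ and $\hat V=\hat M+\eta$. Jensen's inequality gives $\mathbb E\xi\le0$. From $\log r\ge(r-1)-(r-1)^2/r$ we get
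$$-\mathbb E\xi\le\mathbb E\,\frac{(\hat V-V)^2}{V\hat V}\le\frac{M}{NV\eta}\le\frac1K.$$
The map $s\mapsto\log(s^2+\eta)$ is $\eta^{-1/2}$-Lipschitz, so $|\xi|\le\eta^{-1/2}|\sqrt{\hat M}-\sqrt M|$. The binary relative entropy satisfies $\mathrm{kl}(x\|M)\ge(\sqrt x-\sqrt M)^2$. The Chernoff bound therefore gives $P(|\xi|\ge s)\le2e^{-Ks^2}$.

The derivative of $s^2e^{2s}$ is at most $2se^{3s}$, and $3s\le Ks^2/2+9/(2K)$. Hence
$$\mathbb E\big[\xi^2e^{2|\xi|}\big]\le4\int_0^\infty se^{3s-Ks^2}\,ds\le\frac{4e^{9/(2K)}}{K}\le\frac{9}{2K}.$$

**All estimates.** Let $\mathbf e_i$ be the standard basis vectors of $\mathbb R^n$, and put $\mathbf e_{j(0)}=0$. Since $\hat V_T$ is exact,
$$z=\sum_{t=0}^{T-1}X_t,\qquad X_t=\xi_t\big(\mathbf e_{j(t)}-\mathbf e_{j(t+1)}\big),\qquad\|X_t\|_2\le\sqrt2\,|\xi_t|.$$
Let $G(y)=\cosh(\sqrt2\|y\|_2)$. Its gradient has norm at most $\sqrt2G(y)$, its Hessian has operator norm at most $2G(y)$, and $G(y+x)\le e^{\sqrt2\|x\|_2}G(y)$. Taylor's theorem gives, for every fixed $y$,
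$$\mathbb E\,G(y+X_t)\le G(y)\Big(1+2|\mathbb E\xi_t|+2\,\mathbb E\big[\xi_t^2e^{2|\xi_t|}\big]\Big)\le G(y)\Big(1+\frac{11}{K}\Big).$$
By independence, $\mathbb E\,G(z)\le e^{11/50}<5/4$.

Let $Z=\mathbb E\,e^{\sqrt2\|z\|_2}\ge1$. By Jensen's inequality, $(Z+1/Z)/2\le\mathbb E\,G(z)<5/4$. Thus $Z\le2$. ∎

### A.4 Proof of Theorem 3

Let $Q$ be the query bound in the theorem. Put $n=2k$, $p=5\delta$ and $R=\lfloor T/n\rfloor-1$. Since $T\ge6k$, we have $R\ge2$ and $R\ge T/(4k)$. Choose $\beta\in(0,p]$, and then $m$, so that
$$\frac{T\beta}{\varepsilon}+(Q+1)T\beta+\frac{T}{\sqrt{\beta m}}<\frac\delta4.\tag{5}$$
A round consists of one move by each agent. We call the first $R$ rounds the *preparation* and round $R+1$ the *last round*. Any later steps are ignored.

**Step 1: a random failure set.** View histories as nodes of an $m$-ary tree. Independently *mark* each preparation edge with probability $\beta$ and each last-round edge with probability $p$.

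For a node $y$ at the end of the preparation, let $r(y)$ be the number of marks on the path to $y$, capped at $R$. Independently for each such node, declare it *armed* with probability
$$\sin^2\Big(\frac{\pi\,r(y)}{2R}\Big).$$
A leaf is *winning* if at least $k+1$ of its last-round edges are marked. Let $F$ be the set of winning leaves below armed nodes. A given leaf is winning with probability
$$\omega\le\binom{2k}{k+1}p^{k+1}\le\tfrac14(20\delta)^{k+1}.$$

A failing transcript must contain a marked preparation edge. The honest probability of $F$ therefore has mean at most $T\beta$, and it exceeds $\varepsilon$ with probability at most $T\beta/\varepsilon$.

The adversary corrupts a uniformly random set $C$ of $k$ agents, with *leader* $c=\min C$. During the preparation, the leader always takes a uniformly random marked edge. In the last round, every member of $C$ does so. All other moves are honest, as is any move at which no marked edge is available.

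**Step 2: an ideal experiment.** Consider a node at which the adversary selects a marked edge. Let $\lambda\in\{\beta,p\}$ be the marking probability there, and let $W\sim\mathrm{Bin}(m,\lambda)$ be the number of marks. Suppose that instead we select a uniform edge, plant a mark on it, and mark its siblings independently. The two joint laws of the marks and the selected edge are at total variation distance
$$\tfrac12\,\mathbb E\Big|\frac{W}{\lambda m}-1\Big|\le\frac1{\sqrt{\beta m}}.$$
Make this change at all such nodes along the transcript.

Next, delete all preparation marks that were not planted, and call the result the *ideal experiment*. Couple the experiments before and after the deletion by using the same uniform variables for arming. The ideal run is independent of the deleted marks. Its transcript and queries involve at most $(Q+1)T$ edges, and the two runs coincide unless one of these edges carried a deleted mark. This has probability at most $(Q+1)T\beta$.

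By (5), it suffices to show that the error in the ideal experiment is at least $5\delta/4$. Averaging then gives a fixed set $F$ of honest probability at most $\varepsilon$, and a fixed adversary, with error greater than $\delta$.

In the ideal experiment, let $U\supseteq C$ be the set of agents whose last-round edge on the transcript is marked. Let $Y=|U|-k$, so $Y\sim\mathrm{Bin}(k,p)$. The following facts hold by construction.

- The transcript is uniform and independent of $(C,U)$.
- The transcript passes through an armed node, so it fails exactly when $Y\ge1$.
- Given $U$, the set $C$ is uniform among the $k$-subsets of $U$.
- Given the transcript and $U$, the law of $F$ depends on $C$ only through $c$. Indeed, $r(y)$ is the number of moves of $c$ in the common prefix of $y$ and the transcript.

Fix the transcript, $U$ and the auditor's coins. For any agent $c$, let $P_c$ be the law of the auditor's view when $r(y)$ is computed with $c$ as the leader.

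**Step 3: the leader is hidden.** Strengthen the oracle so that it reports whether the queried leaf is winning and, if it is, whether the node above it is armed. Let $J$ be the number of nodes off the transcript whose arming bit is revealed.

Suppose that the auditor queries a leaf below such a node $y$ before the bit of $y$ has been revealed. All it knows about the marks below $y$ is that certain leaves are not winning, which is a decreasing event. Winning is an increasing event. Harris's inequality [15] states that an increasing and a decreasing event of independent bits are non-positively correlated. So the new leaf is winning with conditional probability at most $\omega$. Hence $\mathbb EJ\le\omega Q$, whatever the laws of the independent arming bits.

Because the agents move cyclically, changing the leader from $c$ to $1$ changes each $r(y)$ by at most one. The Hellinger affinity $\alpha_y$ between the two laws of the arming bit of $y$ therefore satisfies
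$$\alpha_y\ge\alpha:=\cos\frac{\pi}{2R}>0.$$
The node on the transcript is armed under both laws.

Let $P_*$ be the law of the view when each arming bit follows the normalised geometric mean of its two laws. The probability of a view $\nu$ is a factor that does not depend on the leader, multiplied by the probabilities of the revealed bits. Consequently
$$\sum_\nu\sqrt{P_c(\nu)P_1(\nu)}=\mathbb E_*\prod_{y\text{ revealed}}\alpha_y\ge1-(1-\alpha)\,\mathbb E_*J\ge1-\frac{\pi^2\omega Q}{8R^2}.$$
Two laws with affinity at least $1-s$ are at total variation distance at most $\sqrt{2s}$. Using $\omega Q\le T^2/(640k^4)$ and $R\ge T/(4k)$, we find
$$\mathrm{TV}(P_c,P_1)\le\frac{\pi\sqrt{\omega Q}}{2R}\le\frac{2\pi}{\sqrt{640}\,k}\le\frac1{4k}.$$

**Step 4: the error.** Under $P_1$, the named agent is independent of $C$ given $U$. Any fixed agent lies outside $C$ with conditional probability at least $Y/(k+Y)\ge Y/(2k)$. By Step 3, the error in the ideal experiment is at least
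$$\mathbb E\Big[\mathbf 1\{Y\ge1\}\Big(\frac Y{2k}-\frac1{4k}\Big)\Big]\ge\frac{\mathbb EY}{4k}=\frac p4=\frac{5\delta}4.\qquad∎$$

Finally, consider the last round alone, with each agent announcing a bit that honestly equals $1$ with probability $p$, and with failure meaning at least $k+1$ ones. Honest play fails with probability $\omega\le(20\delta)^{k+1}$. If a random set of $k$ agents announces ones, the calculation in Step 4 shows that every auditor has error at least $\mathbb EY/(2k)=p/2>\delta$. This proves the claim at the end of Section 3.4.

### A.5 Proof of Theorem 4

We use the following theorem of Holenstein [16]. Let $\alpha,\beta\in(0,1]$ be constants with $\beta>(1-\alpha)/(1+\alpha)$. Suppose that an efficient protocol gives the parties unbiased bits that agree with probability at least $(1+\alpha)/2$. Suppose also that, conditional on agreement, no efficient eavesdropper guesses the bit with probability above $1-\beta/2$. Then key agreement exists. The theorem holds for non-uniform adversaries. Its construction and reduction are black-box at each $\kappa$, so it applies along any infinite set of $\kappa$.

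**1 implies 2.** The agents run the key agreement protocol, and then each announces its bit. The system fails if the announcements differ, so $\varepsilon$ is negligible. Each attack flips the attacker's announcement. Up to a negligible event, if the key is $x$, the announcements are $(1-x,x)$ under $P_{10}$ and $(x,1-x)$ under $P_{01}$.

Given an auditor, an eavesdropper appends $(r,1-r)$ to the key agreement transcript, for a uniform bit $r$. It guesses $1-r$ if agent 1 is named and $r$ otherwise. Up to a negligible term, it is wrong with probability equal to the average error of the auditor. That error is therefore at least $1/2$, up to a negligible term.

**2 implies 3.** Take $\rho=1/4$.

**3 implies 1.** Let $\gamma=\rho/4$. Choose an integer $r$, and then $\tau>0$, such that
$$(1-\gamma^2)^r\le\frac1{20},\qquad\frac{8r\sqrt{\tau/\rho}}{\gamma^{2r}}\le\frac1{20}.$$
These are constants. In a *mixed run*, the two parties privately choose independent uniform bits $a$ and $b$ and produce a transcript $Z\sim P_{ab}$. Let $Y\in\mathbb R^4$ be the indicator vector of $(a,b)$.

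**Step 1: a partition that cannot be improved.** We use an energy increment argument, in the manner of [17]. For an efficient function $g$ of the transcript with a constant number of values, define its energy as
$$\mathbb E\big\|\mathbb E[Y\mid g(Z)]\big\|_2^2\in[0,1].$$
Start with $g=\mathbf 1_F$. Suppose that for some efficient Boolean function $D$, the pair $(g,D)$ has energy more than $\tau$ above that of $g$ for infinitely many $\kappa$. Then restrict to those $\kappa$ and replace $g$ by $(g,D)$. This can happen at most $1/\tau$ times.

We end with an infinite set of $\kappa$ and an efficient partition into at most $\ell$ cells, for a constant $\ell$. Each cell lies inside or outside $F$, and every efficient $D$ raises the energy by at most $\tau$ for all large $\kappa$.

For a cell $c$, let $\mu_c$ be its probability and let $q^c=\mathbb E[Y\mid c]$. Let $B_c(s)$ be the largest value of $|\mathrm{Cov}(D(Z),Y_{ab}\mid c)|$ over all $a,b$ and all Boolean circuits $D$ of size at most $s$. By Cauchy–Schwarz, the square of this covariance is at most
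$$\mathbb E\Big[\big\|\mathbb E[Y\mid c,D]-q^c\big\|_2^2\ \Big|\ c\Big],$$
which is the energy gained within the cell. Running the best circuit in each cell is efficient. So for every integer $d$ and all large $\kappa$,
$$\sum_c\mu_c\,B_c(\kappa^d)^2\le\tau.\tag{6}$$

**Step 2: some cell is correlated.** Call a cell *correlated* if $q_{01}q_{10}\ge q_{00}q_{11}+\gamma^2$, and let $\mu^*$ be the total probability of such cells. Consider the efficient auditor that names agent 1 in the cells with $q_{10}\ge q_{01}$, and agent 2 elsewhere. Since $P_{ab}(c)=4\mu_cq^c_{ab}$, its average error is
$$2\sum_{c\subseteq F}\mu_c\min(q^c_{10},q^c_{01})\le2\sum_{c\subseteq F}\mu_c\sqrt{q^c_{00}q^c_{11}}+2\gamma+\mu^*\le\frac{\sqrt\varepsilon}2+\frac\rho2+\mu^*.$$
The last step is Cauchy–Schwarz, with $\sum_{c\subseteq F}\mu_cq^c_{00}=\varepsilon/4$ and $\sum_c\mu_cq^c_{11}=1/4$. Statement 3 now forces $\mu^*\ge\rho/2$ for all large $\kappa$.

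The correlated cells with $\mu_c\ge\rho/(4\ell)$ thus have total probability at least $\rho/4$. By (6), one of them has $B_c(\kappa^d)\le2\sqrt{\tau/\rho}$. Choose $\kappa_1<\kappa_2<\cdots$ so that this holds with exponent $d$ at $\kappa_d$, and fix such a cell $c$ for each $\kappa_d$. From now on we work along this sequence and write $q=q^c$.

**Step 3: the protocol.** We use a form of Maurer's advantage distillation [18]. The parties obtain a *sample* $(Z,a,b)$ by repeating the mixed run until $Z$ falls in $c$. In an *attempt*, they obtain $2r$ samples, and each party announces whether its own $2r$ bits alternate. They repeat attempts until both say yes. The first party then outputs $a_1$, and the second outputs $1-b_1$.

An attempt is accepted with $a_1\ne b_1$ with probability $2(q_{01}q_{10})^r\ge2\gamma^{2r}$. It is accepted with $a_1=b_1$ with probability $2(q_{00}q_{11})^r$. The ratio of the second probability to the first is at most $(1-\gamma^2)^r$, so the outputs agree with probability at least $19/20$. Complementing all the bits of an accepted attempt preserves its probability, so both outputs are unbiased.

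Each iteration of either loop succeeds with probability bounded below by a constant. Stopping each loop after $\kappa$ iterations, with random outputs if it has not succeeded, makes the protocol efficient and changes all probabilities negligibly.

**Step 4: secrecy.** Discarded runs and attempts are independent of the accepted attempt. We may fix them, along with the eavesdropper's coins, so that the eavesdropper is an efficient function $E(Z_1,\dots,Z_{2r})$. For a single attempt, consider
$$\Delta=\mathbb E\Big[\mathbf 1\{\text{accepted}\}\Big(\mathbf 1\{E=a_1\}-\frac12\Big)\Big].$$
Replace the pairs $(a_i,b_i)$, one at a time, by draws from $q$ that are independent of the transcripts. Consider the $i$th replacement, with all other samples fixed. For each of the four values of $(a_i,b_i)$, the integrand is a constant plus an efficient Boolean function of $Z_i$. For large $d$, the replacement therefore changes $\Delta$ by at most $4B_c(\kappa_d^d)$.

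After all $2r$ replacements, $\Delta=0$ by the complementation symmetry. So originally $\Delta\le16r\sqrt{\tau/\rho}$. Dividing by the acceptance probability, which is at least $2\gamma^{2r}$, bounds the eavesdropper's advantage by $1/20$.

For large $d$, the outputs thus agree with probability at least $0.9$, and the eavesdropper succeeds with probability at most $0.6$. Conditional on agreement, it succeeds with probability at most $2/3$. Holenstein's theorem applies with $\alpha=4/5$ and $\beta=2/3$. ∎

### A.6 Proof of Proposition 1

We first check two properties of $\phi_d$.

**(a) At every $x\ne0$, the average of $\phi_d$ over the neighbours of $x$ is at most $\phi_d(x)$.** For $d=1$ equality holds. For $d=2$, let $r=|x|^2$. If $r>1$, no neighbour is the origin, and AM–GM gives
$$\prod_{y\sim x}(2|y|^2-1)=\big((2r+1)^2-16x_1^2\big)\big((2r+1)^2-16x_2^2\big)\le\big((2r+1)^2-8r\big)^2=(2r-1)^4.$$
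Taking logarithms proves the claim. If $r=1$, the four values of $\phi_2\log T$ at the neighbours sum to $\log(63\cdot7)+2\log(63\cdot3)=4\log63$, so equality holds.

**(b) $\phi_d(x)\ge\min(1,|x|^2/T)$.** This is clear for $d=1$. For $d=2$ and $r\ge1$, we have $\phi_2(x)\ge\log(63r)/\log T$, which is at least $1$ if $r\ge T$. If $r<T$, use the fact that $\log(63r)/r$ is decreasing on $[1,\infty)$.

Now set $V_0=U_1$, which does not depend on the first step. For $t\ge1$, let $V(h_t)=0$ if the walk has returned to the origin by time $\min(t,\sigma)$, and $V(h_t)=U_{\min(t,\sigma)}$ otherwise.

Suppose that the walk has not returned. Before time $\sigma$, property (b) gives $U_t>0$. At time $\sigma$ there are two cases. If $|S_\sigma|^2\ge T$, then $|S_\sigma|\le\sqrt T+1\le2\sqrt T$, so $U_\sigma\ge5-4=1$. Otherwise $\sigma=T$, and (b) gives $U_\sigma\ge1$. Thus $V$ is non-negative and satisfies condition 2 of Definition 1.

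An honest step leaves the mean of $t-|S_t|^2$ unchanged. By (a), an honest step from a point other than the origin does not increase the mean of $U_t$. At a return, we replace $U_t=t/T$ by $0$, which only lowers the mean. So condition 1 holds, and $V$ is a certificate.

Finally, $V_0=5/\sqrt T$ for $d=1$, and $V_0=5\log63/\log T<25/\log T$ for $d=2$. Lemma 1 completes the proof. ∎
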